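# Random affine perturbations give Jacobian uniqueness with quasi-polynomial conditioning at interior global solutions of programs over any solid convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a $C^2$ function over the ball of radius 2 in $\Re^n$ subject to $G(x)\in K$. Here $G$ is $C^2$ and $K\subset\Re^m$ is any closed convex set whose recession cone has nonempty interior. Neither convexity of the data nor a constraint qualification is assumed. A linear function is added to the objective and an affine mapping to $G$, with independent coefficients uniform on $[-\rho,\rho]$, $\rho\le1$. We prove that, with probability at least $1-\varepsilon$, any global solution in the unit ball is unique, satisfies the Jacobian uniqueness conditions, and has a KKT Jacobian whose inverse has norm at most $\chi=N^{O(\log 2n)}$. The number $N$ bounds $n$, $m$, $1/\rho$, $1/\varepsilon$, the $C^2$ norms of the data and the inverse width of the recession cone. Nothing else about $K$ enters. Under any further perturbation of $C^1$ size $\delta\le1/\chi$, solutions and multipliers move by at most $\chi\delta$. If the linear part of $G$ is left unperturbed, the conditioning can be exponential in $n$, even for a quadratic objective, a linear $G$ and a $\mathcal C^2$-cone reducible $K$.

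**Key words.** Jacobian uniqueness conditions; KKT system; conic programming; smoothed analysis; condition number.

**AMS Subject Classifications.** 90C31, 49K40, 90C26

## 1 Introduction

This paper concerns the problem

$$(\mathrm P):\quad \min_{x\in\Omega}\ f(x)\quad\text{s.t.}\quad G(x)\in K. \tag{1.1}$$

Here $X=\Re^n$, $Y=\Re^m$ and $\Omega=\{x\in X:|x|\le2\}$. The mappings $f$ and $G$ are $C^2$ near $\Omega$, and $K\subset Y$ is nonempty, closed and convex. A *solution* always means a global minimizer. Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, let $\mathcal N_K$ be the normal cone to $K$, and let $\Pi_K$ be the metric projection. In the interior of $\Omega$, the Karush–Kuhn–Tucker (KKT) conditions $\nabla_x\mathcal L(x,\lambda)=0$, $\lambda\in\mathcal N_K(G(x))$ can be written as

$$F(x,\lambda):=\begin{bmatrix}\nabla_x\mathcal L(x,\lambda)\\ G(x)-\Pi_K(G(x)+\lambda)\end{bmatrix}=0. \tag{1.2}$$

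Extending work of Robinson [15], Yin and Zhang [20] studied (1.2) for $\mathcal C^2$-cone reducible $K$. Under a differentiability assumption on $\Pi_K$, they showed that the Jacobian uniqueness conditions make $DF$ nonsingular and persist under small perturbations. To use such a theorem one needs to know whether its hypotheses usually hold, and how large $\|DF^{-1}\|$ is when they do. We recall the closest work on these two points.

For nonlinear programs with sufficiently smooth data, Spingarn and Rockafellar [18] proved that the conditions hold at all local minimizers for almost every linear perturbation of the objective and shift of the constraints. Quantitative results of this kind belong to the smoothed analysis of Spielman and Teng [17]. Examples are the bounds for linear programs in [12] and for binary programs in [4].

For the semidefinite cone, genericity was proved in [2] for linear problems and in [9] for nonlinear ones. Cifuentes and Moitra [6] obtained quantitative results for the nonconvex Burer–Monteiro formulation of a linear problem.

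For general cones, Pataki and Tunçel [14] studied generic linear problems, and Amelunxen and Bürgisser [3] estimated the condition number of a random linear feasibility problem. Drusvyatskiy, Ioffe and Lewis [10] proved qualitative genericity for semialgebraic problems. Ding, Sun and Zhang [8] characterized robust isolated calmness of the KKT mapping over $\mathcal C^2$-cone reducible sets.

These results do not bound $\|DF^{-1}\|$ for a nonconvex problem over a general cone. A direct volume estimate, as in quantitative Sard theory [21], loses a factor exponential in the dimension. Can this loss be avoided at the global solution, uniformly in $K$? We show that it can when the recession cone of $K$ is not too thin. Let $(\mathrm P_\theta)$ be problem (1.1) with the data

$$f_\theta(x)=f(x)-\langle a,x\rangle,\qquad G_\theta(x)=G(x)+Bx+b,\qquad\theta=(a,B,b), \tag{1.3}$$

where the entries of $\theta$ are independent and uniform on $[-\rho,\rho]$. For a solution in the unit ball, Theorem 3.1 gives the Jacobian uniqueness conditions and a quasi-polynomial bound on the inverse Jacobian, with high probability. It needs no reducibility or semialgebraicity of $K$, and no bound on third derivatives of the data.

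The proof works across scales. Adding a quadratic term makes the exact penalty function convex. At a scale where the solution can move in only $k$ directions, this distorts probabilities by a factor $N^{O(k)}$. In the convex problem, a poorly determined multiplier together with $j$ such directions forces $j$ entries of $B$ to be close to mixed second derivatives of a fixed saddle function. For $j\approx k/2$ this is unlikely enough to outweigh the distortion. Thus $k$ can be halved at a polynomial cost, and $O(\log 2n)$ halvings finish the proof.

Section 2 recalls the Jacobian uniqueness conditions and proves the estimate for saddle functions. Section 3 contains the main theorem. Section 4 treats specific sets and shows that $B$ cannot be omitted from (1.3). Section 5 concludes.

## 2 Jacobian uniqueness conditions and two measure estimates

Write $\mathcal T_K$ for the tangent cone, $\mathcal T_K^2$ for the outer second order tangent set, and $\sigma(\cdot,S)$ for the support function of a set $S$.

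**Definition 2.1** ([20]) *Let $(x,\lambda)$ be a KKT pair, $y=G(x)$ and $A=DG(x)$. The Jacobian uniqueness conditions hold at $(x,\lambda)$ if*

*i) (nondegeneracy) $AX+\operatorname{lin}\mathcal T_K(y)=Y$;*

*ii) (strict complementarity) $\lambda\in\operatorname{ri}\mathcal N_K(y)$;*

*iii) (second order sufficiency) $\langle d,\nabla^2_{xx}\mathcal L(x,\lambda)d\rangle-\sigma(\lambda,\mathcal T^2_K(y,Ad))>0$ for every $d\ne0$ with $Ad\in\mathcal T_K(y)$ and $Df(x)d\le0$.*

**Assumption 2.1** *There is $M\ge1$ such that*

*(a) $f$, $G$ and their first and second derivatives have norm at most $M$ on $\Omega$;*

*(b) the recession cone of $K$ contains the closed unit ball centered at some $\bar e\neq0$ with $|\bar e|\le M$.*

Fix $\rho,\varepsilon\in(0,1]$ and put

$$N=\max\{2,n,m,M,1/\rho,1/\varepsilon\}.$$

The letter $C$ denotes an absolute constant, and $Q$ denotes a number of the form $N^C$. Both may change from one occurrence to the next. All sets to which we apply Fubini's theorem are analytic, hence measurable.

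**Lemma 2.1** *There is a Borel null set $Z_0\subset Y$, depending only on $K$, with the following property. Suppose that $x\in\operatorname{int}\Omega$ is feasible and that, for some $\gamma>0$, all feasible $x'$ satisfy $f(x')\ge f(x)+\gamma|x'-x|^2$. Suppose also that $x$ has a unique multiplier $\lambda$ and that $G(x)+\lambda\notin Z_0$. Then the Jacobian uniqueness conditions hold, and $\Pi_K$ is differentiable at $G(x)+\lambda$.*

**Proof.** For a proper convex function, the relative boundaries of its subdifferentials together form a null set [11]. Apply this to the indicator of $K$ plus $\frac12|\cdot|^2$, and use Rademacher's theorem. For $z$ outside a Borel null set $Z_0$, we obtain that $z-\Pi_K(z)\in\operatorname{ri}\mathcal N_K(\Pi_K(z))$ and that $\Pi_K$ is differentiable at $z$. This gives ii).

If $\mu\in\ker A^*\cap\operatorname{span}\mathcal N_K(y)$, then $\lambda+t\mu$ is a multiplier for small $t$, so $\mu=0$. This is i), and it implies Robinson's constraint qualification.

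Under that qualification and with a unique multiplier, the second order necessary condition [5, Theorem 3.45] says that $\langle d,\nabla^2_{xx}\mathcal L\,d\rangle\ge\langle\lambda,w\rangle$ at a local minimizer, for all critical $d$ and all $w\in\mathcal T_K^2(y,Ad)$. Applied to the objective $f-\gamma|\cdot-x|^2$, it bounds the expression in iii) below by $2\gamma|d|^2$. □

The next statement is the Hardy–Littlewood weak type inequality for measures on the line; see [19].

**Lemma 2.2** *Let $g$ have total variation at most $\omega$ on an interval, and let $\Gamma>0$. Every $t$ outside a set of measure $C\omega/\Gamma$ satisfies $|g(t')-g(t)|\le\Gamma|t'-t|$ for all $t'$.*

The following lemma is where the randomness of $B$ will be used. The scale $s$ in it may differ from one triple to another.

**Lemma 2.3** *Let $j\ge0$, $0<c\le1$ and $T\ge1$, and let $U\subset\Re^j\times\Re$ be a bounded open set. Let $\ell(\xi,\tau)$ be an extended-real function, convex in $\xi\in\Re^j$ and concave in $\tau\in\Re$. Let $S$ be a measurable set of triples $(p,g,\beta)\in\Re^j\times\Re^j\times\Re$. Suppose that for each triple there are $s>0$ and a coordinate box in $U$, with sides $cs$ in the variables $\xi_l$ and $cTs$ in $\tau$, on which*

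$$h(\xi,\tau)=\ell(\xi,\tau)+\tau(\langle g,\xi\rangle+\beta)-\langle p,\xi\rangle \tag{2.4}$$

*stays within $s^2$ of a real constant. Then*

$$\operatorname{vol}S\le\big(C(j+1)/c^4\big)^{j+1}\,T^{-j-2}\operatorname{vol}U .$$

**Proof.** Consider first only the triples with $s\ge s_0>0$. A finite convex-concave function is continuous in the interior of a box. We may therefore convolve $\ell$ with a smooth radial probability density supported in a ball of radius less than $cs_0/8$. This operation leaves the other terms of (2.4) unchanged. It produces a single function, still called $\ell$, which is smooth on an open set $U'\subset U$. The set $U'$ contains each box shrunk about its center by the factor $3/4$. On that smaller box, $h$ is still convex-concave and within $s^2$ of a constant.

Let $Z$ be the original box shrunk by the factor $1/2$. Convexity and concavity give

$$|\partial_lh|\le Cs/c,\qquad|\partial_\tau h|\le Cs/(cT)\qquad\text{on }Z. \tag{2.5}$$

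Take a two-dimensional section of $Z$ in the variables $(\xi_l,\tau)$. For $t>0$, the mapping $(\partial_lh,-\partial_\tau h)+t\,\mathrm{Id}$ is strongly monotone on it, hence injective. Its Jacobian determinant is at least $(\partial_l\partial_\tau h)^2$. Change variables, use (2.5), and let $t\downarrow0$. The integral of $(\partial_l\partial_\tau h)^2$ over the section is then at most $Cs^2/(c^2T)$, while the section has area $c^2Ts^2/4$. Summing over $l$ and using Chebyshev's inequality, we find that at least half of $Z$ lies in

$$U_g=\{(\xi,\tau)\in U':\ |\nabla_\xi\partial_\tau\ell(\xi,\tau)+g|\le C\sqrt j/(c^2T)\}.$$

Now fix $g$. The mapping $(\xi,\tau)\mapsto(\nabla_\xi\ell+\tau g,\,-\partial_\tau\ell-\langle g,\xi\rangle)$ does not depend on $(p,\beta)$. It sends $Z$ into the box $Z'$ centered at $(p,\beta)$ whose half-sides are the bounds in (2.5). The boxes $Z'$ are homothetic and of bounded size, and

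$$\operatorname{vol}Z'\le(C/c^2)^{j+1}T^{-2}\operatorname{vol}Z.$$

By Vitali's lemma there is a disjoint family of boxes $Z'$ whose fivefold dilates cover the pairs $(p,\beta)$ under consideration. The corresponding boxes $Z$ are also disjoint. These pairs therefore have outer measure at most $(C/c^2)^{j+1}T^{-2}\operatorname{vol}U_g$.

By Fubini's theorem, $\int\operatorname{vol}U_g\,dg\le(C(j+1)/(c^2T))^j\operatorname{vol}U$. This bound does not involve $s_0$. Let $s_0\downarrow0$ and apply Fatou's lemma in $g$. □

## 3 Perturbation analysis of problem $(\mathrm P_\theta)$

Assumption 2.1 is in force throughout this section. Let $v(\theta)$ be the optimal value of $(\mathrm P_\theta)$. Part (a) of the next lemma quantifies Clarke's generic calmness argument [7]. Part (b) is a continuous form of the isolation lemma [13, 4].

**Lemma 3.1** *There are numbers $L$ and $\gamma$, with $1\le L\le Q$ and $1/Q\le\gamma\le1$, such that with probability at least $1-\varepsilon/2$ both of the following hold.*

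*(a) If $(\mathrm P_\theta)$ is feasible, then*

$$f_\theta(x')+L\operatorname{dist}(G_\theta(x'),K)\ge v(\theta)\qquad\forall x'\in\Omega. \tag{3.6}$$

*(b) The function $\varphi_\theta=f_\theta+(L+1)\operatorname{dist}(G_\theta,K)$ has a minimizer $x$ on $\Omega$ with*

$$\varphi_\theta(x')\ge\varphi_\theta(x)+\gamma|x'-x|^2\qquad\forall x'\in\Omega. \tag{3.7}$$

**Proof.** (a) Fix $a$ and $B$. Since $|f_\theta|\le3N$, the function $\bar v(b)=\min\{v(\theta),3N\}$ takes values in $[-3N,3N]$. It is nonincreasing along each line $b+t\bar e$. The projection of $[-\rho,\rho]^m$ along $\bar e$ has volume at most $\sqrt m(2\rho)^{m-1}$. Lemma 2.2 and Fubini's theorem give $L\le Q$ such that, except with probability $\varepsilon/4$, we have $\bar v(b+t\bar e)\ge\bar v(b)-Lt$ for all $t\ge0$. For $t=\operatorname{dist}(G_\theta(x'),K)$ we have $G_\theta(x')+t\bar e\in K$. Hence $f_\theta(x')\ge\bar v(b+t\bar e)$, and (3.6) follows.

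(b) Fix $B$ and $b$. The function $w(a)=-\min_\Omega\varphi_\theta$ is convex and 2-Lipschitz, and every minimizer $x$ is a subgradient of it. Apply Lemma 2.2 to its right partial derivatives along coordinate lines. This gives $1\le\Gamma\le Q$ such that, except with probability $\varepsilon/4$,

$$w(a+te_l)\le w(a)+tx_l+\Gamma t^2\qquad\text{for all }t\text{ and }l.$$

By convexity, $w(a+h)\le w(a)+\langle h,x\rangle+n\Gamma|h|^2$ for all $h$. Insert this in $\varphi_\theta(x')-\langle h,x'\rangle\ge-w(a+h)$ and take $h=(x'-x)/(2n\Gamma)$. We obtain (3.7) with $\gamma=1/(4n\Gamma)$. □

Call $\theta$ *isolating* if (b) holds. Put $\kappa=(L+2)M+2$ and

$$\psi(z,u)=f(z)+(L+1)\operatorname{dist}(G(z)+u,K)+\tfrac\kappa2|z|^2$$

for $z\in\Omega$, with $\psi=+\infty$ otherwise. Since $(L+1)\operatorname{dist}(y,K)=\sup_{|\lambda|\le L+1}\{\langle\lambda,y\rangle-\sigma(\lambda,K)\}$, the function $\psi(z,u)-|z|^2$ is convex.

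For an isolating $\theta$, let $x$ be as in (3.7) and let $p=a+\kappa x$. The function

$$u\mapsto\min_z\{\psi(z,Bz+b+u)-\langle p,z\rangle\}$$

is convex and $(L+1)$-Lipschitz, and for $u=0$ the minimum is attained at $x$. Let $\lambda$ be its subgradient of least norm at $0$. Define

$$\begin{aligned}\mathcal D(d,u)&=\psi(x+d,B(x+d)+b+u)-\psi(x,Bx+b)-\langle p,d\rangle-\langle\lambda,u\rangle\\&=f_\theta(x+d)+(L+1)\operatorname{dist}(G_\theta(x+d)+u,K)-\varphi_\theta(x)-\langle\lambda,u\rangle+\tfrac\kappa2|d|^2,\end{aligned} \tag{3.8}$$

where the second line applies when $x+d\in\Omega$. The function $\mathcal D$ is nonnegative and vanishes at the origin, and $\mathcal D-|d|^2$ is convex. Together with (3.7), this gives

$$\mathcal D(d,u)\ge|d|^2,\qquad\mathcal D(d,0)\ge(\tfrac\kappa2+\gamma)|d|^2. \tag{3.9}$$

For $s>0$, the approximate solutions and approximate multipliers are described by

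$$\mathcal X(s)=\{d:\mathcal D(d,0)\le s^2\},\qquad\mathcal Y(s)=\{\mu:\mathcal D(d,u)\ge\langle\mu,u\rangle-s^2\ \ \forall d,u\}.$$

Both sets are compact and convex, contain $0$, and increase with $s$. The points of $\mathcal X(s)$ have norm at most $s$. Put $\eta(s)=\max\{|\mu|:\mu\in\mathcal Y(s)\}$, so that $\eta(s)\le2L+2$.

**Definition 3.1** *Let $H\ge1$ and $r\ge0$. An isolating $\theta$ is $(H,r)$-regular if $\eta(s)\le Hs$ for all positive $s\ge r$.*

Our aim is to prove $(H,0)$-regularity with a quasi-polynomial $H$.

**Lemma 3.2** *Let $\theta$ be $(H,r)$-regular.*

*(i) If $\mathcal D(d,u)\ge\langle\mu,u\rangle-t$ for all $d,u$, then $|\mu|^2\le H^2(t+r^2)$.*

*(ii) For each $u$ there is $d_u$ with $|d_u|^2\le\mathcal D(d_u,u)\le H^2|u|^2+r^2$.*

*(iii) $\mathcal D(d,u)\ge\frac{\kappa+\gamma}2|d|^2-Q(H^2|u|^2+r^2)$ for all $d,u$.*

**Proof.** Part (i) follows from the definition. It says that the conjugate of the finite convex function $V(u)=\min_d\mathcal D(d,u)$ is at least $|\mu|^2/H^2-r^2$. Taking conjugates again gives (ii).

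For (iii), put $t=\gamma/(4\kappa)$ and $u'=-(1-t)u/t$. By convexity and (3.9),

$$\begin{aligned}(1-t)\mathcal D(d,u)+t\mathcal D(d_{u'},u')&\ge(\tfrac\kappa2+\gamma)|(1-t)d+td_{u'}|^2\\&\ge(\tfrac\kappa2+\gamma)\big((1-t)^3|d|^2-t|d_{u'}|^2\big).\end{aligned}$$

Now use (ii) and the inequality $(\frac\kappa2+\gamma)(1-t)^2\ge\frac{\kappa+\gamma}2$. □

To compare two parameters, we refer both to one matrix $B_0$. Set

$$E=B-B_0,\qquad\hat a=a-E^*\lambda,\qquad\hat b=b+Ex. \tag{3.10}$$

Then $(\hat a+\kappa x-B_0^*\lambda,\lambda)$ is a subgradient of $\psi$ at $(x,B_0x+\hat b)$. Below, primes mark the objects belonging to $\theta'$, the symbol $\Delta$ means primed minus unprimed, and $|\cdot|_\infty$ is the largest absolute entry.

**Lemma 3.3** *There is $Q_1=N^C$ such that the following holds for every $R\ge Q_1$. Let $r>0$, and let $\theta,\theta'$ be $(H,r)$-regular with*

$$|E|_\infty,|E'|_\infty\le\frac1{HR^2},\qquad|\Delta\hat a|_\infty\le r,\qquad|\Delta\hat b|_\infty\le\frac r{HR}.$$

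*Then $|\Delta x|\le Q_1r$, $|\Delta\lambda|\le Q_1Hr$, and $\operatorname{dist}(\Delta x,Q_1\mathcal X(r))\le Q_1r/R$.*

**Proof.** In this proof $Q$ does not depend on $R$. Put $u=\Delta\hat b-E\Delta x$ and $u'=\Delta\hat b-E'\Delta x$. Then $H|u|$ and $H|u'|$ are at most $Q(r/R+|\Delta x|/R^2)$. Adding (3.8) for $\theta$ and for $\theta'$ gives

$$\mathcal D(\Delta x,u)+\mathcal D'(-\Delta x,-u')=\langle\Delta\hat a+\kappa\Delta x,\Delta x\rangle+\langle\Delta\lambda,\Delta\hat b\rangle=:\Sigma .$$

Apply Lemma 3.2(iii) to both terms. If $R$ exceeds a suitable power of $N$, we obtain

$$|\Delta x|^2\le Qr\,(r+|\Delta x|+|\Delta\lambda|/H). \tag{3.11}$$

Let $q=\Delta\hat a+\kappa\Delta x+E^*\Delta\lambda$. The subgradient relation for $\theta'$ shows that $(q,\Delta\lambda)$ is a subgradient of $\mathcal D$ at $(\Delta x,u)$. Moreover $\langle q,\Delta x\rangle+\langle\Delta\lambda,u\rangle=\Sigma$. Hence $\mathcal D(d,w)\ge\langle q,d\rangle+\langle\Delta\lambda,w\rangle-\Sigma$ for all $d,w$. Averaging this with $\mathcal D(d,w)\ge|d|^2$ gives

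$$\mathcal D(d,w)\ge\langle\Delta\lambda/2,w\rangle-\Sigma/2-|q|^2/8.$$

By Lemma 3.2(i), the number $\zeta=|\Delta\lambda|/H$ satisfies

$$\zeta^2\le2\Sigma+|q|^2/2+4r^2\le Q(r+|\Delta x|)^2+Qr\zeta+Q\zeta^2/R^4.$$

Thus $\zeta\le Q(r+|\Delta x|)$ for large $R$. With (3.11), this proves the first two estimates.

It follows that $\mathcal D(\Delta x,u)\le\Sigma\le Qr^2$ and $H|u|\le Qr/R$. Lemma 3.2(ii) gives $d$ with $|d|^2\le\mathcal D(d,-Ru)\le Qr^2$. By convexity, $\bar d=(R\Delta x+d)/(R+1)$ satisfies $\mathcal D(\bar d,0)\le Qr^2$, so $\bar d\in Q\mathcal X(r)$. Since $\Delta x=(1+1/R)\bar d-d/R$, the third estimate follows. □

From now on $R=N^4\kappa Q_1$, so $R\le Q$. Let $k(s)$ be the least dimension of a linear subspace that is within distance $s/R$ of every point of $\mathcal X(s)$. By a *scale* we mean a number $2^{-l}\le N^{-3}$ with $l$ an integer.

**Proposition 3.1** *Let $H,T\ge1$, and let $j,k\in\{0,\dots,n\}$. Let $\mathcal E$ be the event that, for some scale $r$ and some $s\in(0,r]$,*

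$$\theta\text{ is }(H,r)\text{-regular},\qquad k(r)\le k,\qquad k(s)\ge j,\qquad\eta(s)\ge THs .$$

*Then $\Pr(\mathcal E)\le Q^{k+j+1}T^{-j-2}$.*

**Proof.** *Step 1: localization.* We use a stopping-time selection of Calderón–Zygmund type. Cover the range of $B$ by a grid of cubes of side $1/(HR^2)$. Fix one cube, let $B_0$ be its center, and use the notation (3.10). An *$r$-box* is a half-open cell of the grid in $(\hat a,\hat b)$-space with mesh $r$ in $\hat a$ and $r/(HR)$ in $\hat b$. Any two such boxes, at any scales, are nested or disjoint.

For each $\theta\in\mathcal E$ with $B$ in the cube, choose $r$ and $s$ as in the statement, and take the $r$-box containing $(\hat a,\hat b)$. Keep only the maximal boxes. They are disjoint and lie in $[-\rho-2N^{-3},\rho+2N^{-3}]^{n+m}$. To a maximal $r$-box assign the number

$$\mathcal V=r^n\Big(\frac1{HR^2}\Big)^{mn}\Big(\frac r{HR}\Big)^m .$$

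Since $\rho\ge1/N$, the sum of these numbers over all cubes and maximal boxes is at most $C(2\rho)^{n+mn+m}$.

Fix a maximal $r$-box. Let $\mathcal E_0$ consist of the $\theta\in\mathcal E$ with $B$ in the cube and $(\hat a,\hat b)$ in this box. It suffices to prove

$$\operatorname{vol}\mathcal E_0\le Q^{k+j+1}T^{-j-2}\mathcal V. \tag{3.12}$$

*Step 2: passage to the convex problem.* Let $\theta_0$ be a parameter that produced the box, with associated pair $(x_0,\lambda_0)$. By maximality, every $\theta\in\mathcal E_0$ is $(H,r)$-regular and has $s\le r$. Lemma 3.3 gives

$$|x-x_0|\le Q_1r,\qquad|\lambda-\lambda_0|\le Q_1Hr. \tag{3.13}$$

It also places $x-x_0$ within $2Q_1r/R$ of a fixed subspace of dimension at most $k$. The ball of radius $\kappa Q_1r$ in that subspace has an $(r/N)$-net of at most $Q^k$ points. By the choice of $R$, it follows that

$$\begin{aligned}p-E^*\lambda_0&=\hat a+\kappa x+E^*(\lambda-\lambda_0)&&\text{lies in one of at most }Q^k\text{ fixed cubes of side }(1+6/N)r,\\ b+Ex_0&=\hat b-E(x-x_0)&&\text{lies in a fixed cube of side }(1+2/N)r/(HR).\end{aligned} \tag{3.14}$$

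For fixed $(B,b)$, the minimizer $x$ is a monotone function of $a$. Hence $a$ is a 1-Lipschitz function of $p=a+\kappa x$. Therefore $\operatorname{vol}\mathcal E_0\le\operatorname{vol}\mathcal S$, where $\mathcal S=\{(p,B,b):\theta\in\mathcal E_0\}$.

*Step 3: choice of coordinates.* Let $\theta\in\mathcal E_0$ and $c=1/(RN^3)$. By John's theorem and $0\in\mathcal X(s)$, there is a centered ellipsoid $\mathcal O$ such that $\mathcal X(s)$ contains a translate of $\mathcal O$ and lies in $2n\mathcal O$. Since $k(s)\ge j$, at least $j$ semiaxes of $\mathcal O$ exceed $s/(2nR)$.

Form the $n\times j$ matrix of their unit directions, and choose a set $J$ of $j$ rows with the largest absolute determinant. By Cramer's rule, the inverse of this submatrix has norm at most $n$. Thus the projection of $\mathcal X(s)$ on the coordinates $J$ contains a coordinate cube of side $cs$. If $j=0$, take $J=\emptyset$.

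Since $\eta(s)\ge THs$, the projection of $\mathcal Y(s)$ on some coordinate $i$ contains an interval of length $cTHs$. There are at most $N^{j+1}$ pairs $(i,J)$. It is therefore enough to bound the part of $\mathcal S$ belonging to one pair.

*Step 4: the saddle function.* Call the entries $p_J$, $g=(B_{il})_{l\in J}$ and $b_i$ *free*, and freeze all other entries. Let $\check p,\check B,\check b$ be $p,B,b$ with the free entries replaced by zero. The function

$$\ell(\xi,\tau)=\inf\{\psi(z,\check Bz+\check b+te_i)-\langle\check p,z\rangle-\tau t:\ z_J=\xi,\ t\in\Re\}$$

is convex-concave and depends only on the frozen entries. Shift $t$ by $\langle g,\xi\rangle+b_i$ and use (3.8). This gives

$$\ell(\xi,\tau)+\tau(\langle g,\xi\rangle+b_i)-\langle p_J,\xi\rangle=\text{const}+\inf\{\mathcal D(d,te_i)-(\tau-\lambda_i)t:\ d_J=\xi-x_J,\ t\in\Re\}.$$

The last infimum is at most $s^2$ when $\xi-x_J$ is in the projection of $\mathcal X(s)$. It is at least $-s^2$ when $\tau-\lambda_i$ is in the projection of $\mathcal Y(s)$. By (3.13) and $\eta(s)\le\eta(r)\le Hr$, all these pairs $(\xi,\tau)$ lie in one open box $U$ of volume at most $(Qr)^{j+1}H$.

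Apply Lemma 2.3 with $TH$ in place of $T$. As $R\le Q$, the free entries range over a set of volume at most

$$Q^{j+1}(TH)^{-j-2}r^{j+1}H\le Q^{j+1}T^{-j-2}\,r^j\Big(\frac1{HR^2}\Big)^j\frac r{HR}.$$

The components $(E^*\lambda_0)_l$ for $l\notin J$, and $(Ex_0)_{i'}$ for $i'\ne i$, involve only frozen entries of $B$. By (3.14), the frozen entries thus range over a set of volume at most

$$CQ^k\,r^{n-j}\Big(\frac1{HR^2}\Big)^{mn-j}\Big(\frac r{HR}\Big)^{m-1}.$$

Multiplying these two bounds and summing over $(i,J)$ proves (3.12). □

**Proposition 3.2** *There is $H\le N^{C\log(2n)}$ such that, outside an event of probability at most $\varepsilon/2$, every isolating $\theta$ is $(H,0)$-regular.*

**Proof.** Let $r_0$ be the largest scale, $H_0=(2L+2)/r_0$ and $k_0=n$. As long as $k_\nu\ge0$, define

$$j_\nu=\lfloor k_\nu/2\rfloor,\qquad k_{\nu+1}=j_\nu-1,\qquad H_{\nu+1}=2TH_\nu.$$

The value $k_\nu=-1$ is reached after at most $1+\log_2(n+1)\le2N$ steps. The event of Proposition 3.1 for $(H_\nu,T,j_\nu,k_\nu)$ has probability at most $(Q^3/T)^{j_\nu+2}$. Choose $T=N^C$ so that this is at most $\varepsilon/(4N)$. Let $\theta$ be isolating and outside all these events.

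We claim that for each $\nu$, either $\theta$ is $(H_\nu,0)$-regular, or it is $(H_\nu,r)$-regular for some scale $r$ with $k(r)\le k_\nu$. For $\nu=0$ take $r=r_0$. The first alternative passes from $\nu$ to $\nu+1$.

Suppose the second alternative holds. Let $r'$ be the largest scale not exceeding $r$ with $\eta(r')\ge TH_\nu r'$, and put $r'=0$ if there is none. If $r'>0$, then $k(r')\le j_\nu-1$ by the choice of $\theta$. For positive $s\in[r',r)$, the scale $s'\in(s,2s]$ lies in $(r',r]$. Hence $\eta(s)\le\eta(s')\le2TH_\nu s$. So $\theta$ is $(H_{\nu+1},r')$-regular, which proves the claim.

When $k_\nu=-1$, only the first alternative is possible. □

We can now prove the main theorem. Let $F_\theta$ be the mapping (1.2) for $(\mathrm P_\theta)$.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let Assumption 2.1 hold, and put $\chi=N^{C\log(2n)}$. With probability at least $1-\varepsilon$, if $(\mathrm P_\theta)$ has a solution $x$ with $|x|\le1$, then $x$ is its only solution, $x$ has a unique multiplier $\lambda$, $|\lambda|\le N^C$, and the following statements hold.*

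*(i) The Jacobian uniqueness conditions hold at $(x,\lambda)$, the projection $\Pi_K$ is differentiable at $G_\theta(x)+\lambda$, and*

$$\|DF_\theta(x,\lambda)^{-1}\|\le\chi .$$

*(ii) Let $\delta\le1/\chi$. Let $\tilde f,\tilde G$ be any $C^1$ mappings such that $|\nabla\tilde f-\nabla f_\theta|$, $|\tilde G-G_\theta|$ and $\|D\tilde G-DG_\theta\|$ are at most $\delta$ on $\Omega$. Then problem (1.1) with data $\tilde f,\tilde G$ has solutions, and each solution $\tilde x$ has a multiplier. All such solutions and multipliers satisfy*

$$|\tilde x-x|+|\tilde\lambda-\lambda|\le\chi\delta .$$

*(iii) For all $x'\in\Omega$ and $y'\in K$,*

$$f_\theta(x')+\langle\lambda,G_\theta(x')-y'\rangle+\chi|G_\theta(x')-y'|^2\ge f_\theta(x)+N^{-C}|x'-x|^2 .$$

**Proof.** For fixed $B$, consider the locally Lipschitz mapping

$$(x,z)\mapsto\big(\nabla f(x)+(DG(x)+B)^*(z-\Pi_K(z)),\ \Pi_K(z)-G(x)-Bx\big).$$

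It sends $\Omega\times Z_0$ to a null set. It sends $(x,G_\theta(x)+\lambda)$ to $(a,b)$ whenever $(x,\lambda)$ is a KKT pair. So almost surely no KKT pair has $G_\theta(x)+\lambda\in Z_0$. With probability at least $1-\varepsilon$, the conclusions of Lemma 3.1 also hold and $\theta$ is $(H,0)$-regular, with $H$ from Proposition 3.2. Fix such a $\theta$ having a solution in the unit ball.

By (3.6), the solutions are exactly the minimizers of $\varphi_\theta$. So the solution is the point $x$ of (3.7). Put $y=G_\theta(x)$ and $A=DG_\theta(x)$, and let $\lambda$ be as in (3.8).

Suppose $\lambda'\in\mathcal N_K(y')$ and $|\lambda'|\le L+1$. Then $(L+1)\operatorname{dist}(\cdot,K)\ge\langle\lambda',\cdot-y'\rangle$. From (3.8), Taylor's formula and the choice of $\kappa$,

$$\mathcal D(d,u)\ge\langle\lambda'-\lambda,u\rangle+\langle\nabla f_\theta(x)+A^*\lambda',d\rangle+|d|^2-\langle\lambda',y'-y\rangle .$$

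Lemma 3.2(i) now gives

$$|\lambda'-\lambda|^2\le H^2\big(\tfrac14|\nabla f_\theta(x)+A^*\lambda'|^2+\langle\lambda',y'-y\rangle\big). \tag{3.15}$$

By (3.6) and the chain rule, $x$ has a multiplier of norm at most $L$. By (3.15), every multiplier of norm at most $L+1$ equals $\lambda$. The multiplier set is convex, so it is $\{\lambda\}$, and $|\lambda|\le L$.

Take $\chi\ge QH^3$ with $Q$ sufficiently large. Statement (iii) is Lemma 3.2(iii) with $d=x'-x$ and $u=y'-G_\theta(x')$.

For (ii), we may assume $\tilde f(x)=f_\theta(x)$. Put $u=\tilde G(x)-y$ and $\tilde\varphi=\tilde f+(L+1)\operatorname{dist}(\tilde G,K)$. By (3.8), for $x+d\in\Omega$,

$$\big|\tilde\varphi(x+d)-v(\theta)-\langle\lambda,u\rangle-\mathcal D(d,u)+\tfrac\kappa2|d|^2\big|\le(L+2)\delta|d|.$$

Let $\tilde x=x+d$ minimize $\tilde\varphi$ on $\Omega$. Compare it with $x+d_u$, using Lemma 3.2(ii) and (iii). We obtain $\frac\gamma2|d|^2\le QH^2\delta^2+Q\delta|d|$. Hence $|d|\le QH\delta$, and $\tilde x\in\operatorname{int}\Omega$.

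Let $\tilde y=\Pi_K(\tilde G(\tilde x))$. The chain rule gives $\tilde\lambda\in\mathcal N_K(\tilde y)$ with $\nabla\tilde f(\tilde x)+D\tilde G(\tilde x)^*\tilde\lambda=0$ and $|\tilde\lambda|\le L+1$. Equality holds in the last bound if $\tilde x$ is infeasible. Both $|\nabla f_\theta(x)+A^*\tilde\lambda|$ and $|\tilde y-y|$ are at most $QH\delta$. Since $\langle\tilde\lambda,\tilde y-y\rangle\le\langle\tilde\lambda-\lambda,\tilde y-y\rangle$, inequality (3.15) yields

$$|\tilde\lambda-\lambda|\le QH^3\delta<1.$$

Thus $|\tilde\lambda|<L+1$, and $\tilde x$ is feasible. All minimizers of $\tilde\varphi$ are therefore feasible, so they are exactly the solutions of the perturbed problem. The same estimate applies to each multiplier at $\tilde x$ of norm at most $L+1$. By convexity of the multiplier set there are no others. This proves (ii).

Lemma 2.1 gives the Jacobian uniqueness conditions and the differentiability in (i). For small $h=(h_1,h_2)$, apply (ii) to

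$$\tilde f=f_\theta-\langle h_1,\cdot\rangle-\langle h_2,G_\theta\rangle,\qquad\tilde G=G_\theta-h_2.$$

The resulting KKT pair satisfies $F_\theta(\tilde x,\tilde\lambda-h_2)=h$, and $(\tilde x,\tilde\lambda-h_2)$ is within $QH^3|h|$ of $(x,\lambda)$. Let $h\to0$ along rays. It follows that $DF_\theta(x,\lambda)$ is onto and that its inverse has norm at most $QH^3\le\chi$. □

**Remark 3.1** Statement (iii) says that Rockafellar's augmented Lagrangian [16] is exact on all of $\Omega$ with penalty parameter $\chi$. Statement (ii) allows any number of changes of the active face. It does not assert uniqueness of the perturbed solution, and we do not claim a quantitative margin for strict complementarity.

**Remark 3.2** Assumption 2.1(b) was used only to obtain (3.6). For an arbitrary nonempty closed convex $K$, including one that encodes equality constraints, the same proof gives Theorem 3.1 with one change. The hypothesis on $\theta$ becomes "if $(\mathrm P_\theta)$ has a solution in the unit ball and (3.6) holds with $L=M$".

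## 4 About specific $\mathcal C^2$-cone reducible sets

We first check Assumption 2.1(b) for the five families considered in [20].

**Nonlinear programming with inequalities.** For $K=\Re^m_-$, take $\bar e=-(1,\dots,1)$.

**Semidefinite programming.** For $K=S^p_+$ with the Frobenius norm, take $\bar e=I$.

**Second order cone, spectral norm and nuclear norm.** If $K=\{(t,Z):t\ge g(Z)\}$ with $g$ convex and $l$-Lipschitz, take $\bar e=(\sqrt{1+l^2},0)$. Here $l=1$ for the Euclidean and spectral norms. For the Ky Fan $k$-norm, which includes the nuclear norm, $l=\sqrt k$.

For any product of these cones, concatenation gives $|\bar e|\le\sqrt m$. The geometry of $K$ therefore does not increase $N$.

The classical genericity theorems perturb only $a$ and $b$. The next result shows that this is not enough for the whole class of $\mathcal C^2$-cone reducible sets, however smooth $f$ and $G$ are.

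**Proposition 4.1** *For each large $n$ there is a problem in $n+1$ variables, with $f$ quadratic, $G$ linear and $K\subset\Re^{n+2}$ $\mathcal C^2$-cone reducible, that satisfies Assumption 2.1 with $M\le n^C$ and has the following property. Let $B=0$ and $\rho=n^{-2}$. Solutions always exist and lie in the unit ball. With probability at least $1/2$ over $(a,b)$, the matrix $DF_\theta$ has a singular value at most $2^{-n/2}$ at every solution and multiplier where it exists.*

**Proof.** Choose smooth 1-periodic functions $w:\Re\to[-1,1]$ and $h:\Re\to[0,1]$ such that $h=1$ wherever $|w|<1$, and $h$ has a zero in each of the sets $\{w=1\}$ and $\{w=-1\}$. Put $r_i=2^{-i/2}$ and

$$W(y)=\sum_{i<n}r_i^2w(y_i/r_i)+2r_n^2\sin(2\pi y_n/r_n),\qquad Z(y)=\sum_{i<n}r_i^2h(y_i/r_i).$$

Their Hessians are bounded by an absolute constant. Let $\Gamma=C_1n$, where $C_1$ is chosen below. For $\kappa_1=C_2n$ with $C_2$ large, the functions

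$$g_\pm(y,\beta)=\tfrac{\kappa_1+1}2|y|^2+Z(y)\pm\Gamma(W(y)-\beta/\rho)$$

are sums of convex functions of one variable. Modify the summands for $|y_i|>3$ so that $g_\pm$ are smooth, convex and $n^C$-Lipschitz. Define

$$K=\{(y,\beta,t):n^2t\ge g_+(y,\beta),\ n^2t\ge g_-(y,\beta)\},$$

$$f(x,t)=n^2t-\tfrac{\kappa_1}2|x|^2,\qquad G(x,t)=(x,0,t).$$

The two inequalities defining $K$ have independent gradients, so $K$ is $\mathcal C^2$-cone reducible. It is the epigraph of an $n^C$-Lipschitz function, so Assumption 2.1 holds.

Write $b=(b',\rho\omega,b'')$ and $y=x+b'$, so that $\omega$ is uniform on $[-1,1]$. For the moment ignore the restriction to $\Omega$ and the modification of $g_\pm$. Eliminate $t$ and divide by a positive factor. Up to an additive constant, the objective becomes

$$\Phi(y)+\Gamma|W(y)-\omega|,\qquad\Phi(y)=\tfrac c2|y-\alpha|^2+Z(y). \tag{4.16}$$

Here $c$ and $\alpha$ do not depend on $\omega$, and $c\to1$, $|\alpha|\to0$ uniformly as $n\to\infty$.

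The terms of $W$ with indices $l\ge i$ have their sum in $[-2r_i^2,2r_i^2]$. By binary expansion, every value in this interval is attained with $|y_l-\alpha_l|\le r_l/2$ for $l\ge i$ and $h(y_l/r_l)=0$ for $i\le l<n$. These coordinates then contribute at most $cr_i^2/4<r_i^2$ to $\Phi$. This has two consequences.

First, taking $i=1$, every minimizer of (4.16) satisfies $|y-\alpha|\le1/2$. The corresponding $t$ is $O(1/n)$, so $(x,t)$ lies in the unit ball. These points are therefore the solutions of the actual problem.

Second, every minimizer of $\Phi$ on a level set of $W$ satisfies

$$|w(y_i/r_i)|=1\qquad(i<n), \tag{4.17}$$

because otherwise the $i$th term of $Z$ alone equals $r_i^2$.

Let $v_0(\omega)=\min\{\Phi(y):W(y)=\omega\}$. Divide $[-1,1]$ into $2^{n-1}$ equal intervals. In the interior of each, the signs in (4.17) are determined. So $v_0$ is a sum of $n$ terms, one for each coordinate. For $i<n$, the $i$th term takes at most two values in $[0,2^{-i}]$ and has fewer than $2^i$ jumps. The last term has values in $[0,2^{-n}]$. By the intermediate value theorem, it has at most two monotone pieces on each interval. At a division point, $v_0$ is the smaller of the two adjacent expressions. Thus $v_0$ has total variation at most $Cn$.

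By Lemma 2.2, if $C_1$ is large, then with probability at least $1/2$ we have $v_0(\omega')\ge v_0(\omega)-\frac\Gamma2|\omega'-\omega|$ for all $\omega'\in[-1,1]$. Every solution then has $W(y)=\omega$, so both inequalities are active. The vector $\mu=(\rho\nabla W(y),-1,0)$ therefore lies in the span of the normal cone to $K$. By (4.17), $|\nabla W(y)|\le4\pi r_n$. Hence $|DG^*\mu|\le2^{-n/2}|\mu|$.

The second component of $F_\theta$ stays zero as $\lambda$ moves in the normal cone. So, if $DF_\theta$ exists, it sends $(0,\mu)$ to $(DG^*\mu,0)$. □

## 5 Conclusion

Under Assumption 2.1, a small random affine perturbation supplies the Jacobian uniqueness conditions at a global solution in the unit ball, with high probability. It also supplies the differentiability of $\Pi_K$ that is assumed in [20]. The inverse KKT Jacobian, the sensitivity to further $C^1$ perturbations and the exact augmented Lagrangian parameter are all bounded by $N^{O(\log2n)}$, uniformly over the sets $K$ allowed by that assumption. Perturbing only the objective and the right-hand side cannot give such a bound for all $\mathcal C^2$-cone reducible sets. The theorem does not address the cost of finding the global solution. We do not know whether the factor $\log 2n$ in the exponent is necessary for general $K$.

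The use of monotonicity to control the integral of a Jacobian in Lemma 2.3 is classical; see [1].
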